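# The Cost of Representation Dimension for Batched Contrastive Learning in the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

In the kernel regime, contrastive self-supervised learning (SSL) over several batches seeks the representation of least RKHS norm that fits every batch. Kiani et al. (2022) turn this problem into a semi-definite program (SDP) by discarding the constraint that the representation has dimension $K$. Here, we determine what that step changes. Consider $m$ random batches of fixed size on a $d$-dimensional manifold, augmentations from a finite symmetry group, and a Sobolev kernel of smoothness $d/2<s<d$. We prove that the least squared norm in any feasible dimension $K$ has order
$$\Big(\sqrt m+\frac{m}{K\log K}\Big)^{2s/d}.$$
For $d\ge2$, this covers the Laplace kernel and ReLU neural tangent kernels. At fixed $K$, the true optimum therefore has the order of the square of the SDP value. The SDP is accurate to a constant factor exactly when $K$ is at least of order $\sqrt m/\log m$. We also find the sharp order for $s\ge d$, and extend the lower bound in $K$ to arbitrary bounded kernels, data distributions and augmentations.

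## 1 Introduction

Contrastive SSL trains an encoder to agree on two views of an input and to separate inputs that share a batch (Chen et al., 2020; HaoChen et al., 2021). Kiani et al. (2022) study encoders that are linear in the feature space of a kernel. For a single batch, they obtain the minimum norm solution in closed form. For several batches, they obtain an optimization problem with a rank constraint, which they relax to an SDP.

In this work, we ask whether the relaxed problem still describes an encoder of the intended dimension. There are reasons to expect that it does. If each batch has $b$ positive pairs, then dimension $b$ suffices to fit all batches, however many there are. The SDP also minimizes a trace, which is the usual convex surrogate for rank. Nevertheless, the two problems turn out to be far apart. A narrow encoder must oscillate at the spacing between datapoints, whereas a wide one can be much smoother.

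Our contributions are as follows:

- For Sobolev kernels of every smoothness, we determine the optimal norm up to constant factors, jointly in the number of batches and the representation dimension. The SDP value changes regime at $s=d$.
- We find the order of the dimension at which the relaxation becomes accurate, including its logarithmic factor. Every SDP optimum has rank polynomial in the number of batches, even with two positive pairs per batch.
- We show that for any bounded kernel, fitting $m$ batches in dimension $K$ uses at least order $m/(K\log K)$ degrees of freedom. Our construction shows that the logarithm cannot be removed.

After fixing notation and reviewing earlier work, we state and interpret these results, and then specialize them to common kernels. All proofs are in Appendix A.

### 1.1 Notation and setup

Let $k$ be a bounded measurable kernel on $\mathcal X$, with separable RKHS $\mathcal H$ and feature map $\Phi$. A representation of dimension $K$ is a map $f=(f_1,\dots,f_K)\in\mathcal H^K$. Its squared norm is $\|f\|_{\mathcal H}^2=\sum_i\|f_i\|_{\mathcal H}^2$, and its induced kernel is $k_f(x,x')=\langle f(x),f(x')\rangle$.

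There are $m$ batches. Batch $j$ contains $b\ge2$ *originals* $x^{(j)}_1,\dots,x^{(j)}_b$ and one augmented view of each. All originals are independent with law $\mu$. The adjacency matrix $\mathbf A^{(j)}$ joins each original to its view. Let $\mathbf K$ be the kernel matrix of all $2bm$ points, and let $\mathbf K_j$ consist of its columns from batch $j$. The batched contrastive problem of Kiani et al. (2022, Section 3.1) is
$$
R_K=\min\big\{\operatorname{Tr}(\mathbf B\mathbf K):\ \mathbf K_j^\top\mathbf B\mathbf K_j=\mathbf I+\mathbf A^{(j)}\ \ \forall j,\quad \mathbf B\succeq0,\quad \operatorname{rank}\mathbf B\le K\big\}.\tag{1}
$$
We write $R_\infty$ for the value of the SDP obtained by removing the rank constraint. An infeasible problem has value $+\infty$.

Factoring $\mathbf B$ and applying the representer theorem shows that $R_K$ is the least value of $\|f\|^2_{\mathcal H}$ over *feasible* $f\in\mathcal H^K$. Here $f$ is feasible if it agrees on each original and its view, and maps the originals of each batch to an orthonormal set.

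Our matching bounds concern the following **Sobolev setting**.

1. $\mathcal X\subset\mathbb R^{\bar d}$ is a compact smooth $d$-dimensional submanifold without boundary. The density of $\mu$ is bounded above and below by positive constants.
2. $\mathcal H=H^s(\mathcal X)$ with equivalent norms, where $\theta:=2s/d>1$.
3. The view of an original $x$ is $\gamma x$, where $\gamma$ belongs to a fixed finite group $\Gamma$ of orthogonal maps preserving $\mathcal X$. The choice of $\gamma$ may vary arbitrarily between originals.

Flips, quarter turns and cyclic shifts of images are orthogonal maps of this kind. Neither $k$ nor $\mu$ needs to be invariant under $\Gamma$.

Positive constants $c,C$ may change between lines and never depend on $m$ or $K$. In the Sobolev setting they may depend on $\mathcal X,\mu,k,\Gamma$ and $b$. A subscript $\delta$ indicates dependence on a failure probability.

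## 2 Related works

**Kernel models of SSL:** Following Kiani et al. (2022), kernel models have been used to study training dynamics (Simon et al., 2023) and the interaction between augmentations and inductive bias (Cabannes et al., 2023). HaoChen and Ma (2022) show that restricting the encoder class can reduce the dimension needed downstream. Li et al. (2026) bound the population approximation error caused by finite dimension. To our knowledge, the gap between (1) and its relaxation has not been studied.

**Batches and embedding dimension:** Cho et al. (2023) and Lee et al. (2025) compare mini-batch and full-batch optima for freely chosen embeddings. Avdiukhin et al. (2024) show that dimension $\Theta(\sqrt m)$ is sufficient, and in the worst case necessary, to realize $m$ consistent triplet comparisons. Arvanitakis et al. (2026) show that accuracy can collapse below the required dimension. Those lower bounds come from constraints that share points. Our batches are disjoint and have free embeddings in dimension $b$, so the obstruction comes entirely from the norm of the encoder. Our logarithmic factor has a discrete counterpart in the orthogonality dimension of random graphs (Alon et al., 2020). That work counts zero patterns of low rank matrices on a finite vertex set, whereas an RKHS ball has infinitely many parameters.

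**Low rank solutions of SDPs:** An SDP with $M$ equality constraints whose optimum is attained has an optimal solution of rank $r$ with $r(r+1)/2\le M$ (Barvinok, 1995; Pataki, 1998). Hence $R_K=R_\infty$ for $K\ge C\sqrt m$. Logarithmic rank suffices if the constraints may be distorted (So et al., 2008). For the exact constraints in (1), these results leave the dimension needed for a constant factor approximation anywhere between $b$ and $C\sqrt m$. We determine its order.

**Interpolation and uniform convergence:** Rakhlin and Zhai (2019) and Buchholz (2022) estimate Sobolev interpolation norms using bumps at nearest-neighbor distances. We use such bumps on a small subset of the batches. Our lower bound uses the entropic descent method of Burstein, Iosevich and Krause (2026a,b), developed for bounded orthonormal systems. Lemma A.1 is their argument in a one-sided form for general mixtures. The general bound for smooth losses of Srebro et al. (2010) carries additional logarithms.

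## 3 Contrastive kernel methods in limited dimension

Our main result splits the optimal norm into a term that is paid in every dimension and a term due to the rank constraint. Define
$$
a_m=\begin{cases}m^{\theta/2},&1<\theta<2,\\ m\log m,&\theta=2,\\ m^{\theta-1},&\theta>2,\end{cases}
\qquad\qquad K_0=b^{\,2\lfloor\theta\rfloor-1}.
$$
When $\theta<2$, we have $K_0=b$, the smallest feasible dimension.

**Theorem 3.1 (Optimal norm).** *In the Sobolev setting, fix $\delta\in(0,1)$ and let $m\ge C_\delta$. For each $K_0\le K\le\infty$, with probability at least $1-\delta$,*
$$
c_\delta\Big[a_m+\Big(\frac m{K\log K}\Big)^{\theta}\Big]\ \le\ R_K\ \le\ C_\delta\Big[a_m+\Big(\frac m{K\log K}\Big)^{\theta}\Big].
$$
*The second term is read as zero when $K=\infty$. The lower bound holds for all $K\ge2$ and arbitrary augmentations.*

The proof is completed in Appendix A.5.

### 3.1 General kernels

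The cost of a small dimension does not depend on Sobolev structure. Let $\Sigma=\mathbb E_{x\sim\mu}[\Phi(x)\otimes\Phi(x)]$. The degrees of freedom of the kernel at regularization $\lambda$ are
$$\mathcal N(\lambda)=\operatorname{Tr}\big[\Sigma(\Sigma+\lambda)^{-1}\big].$$
Write $x_j,x_j'$ for the first two originals of batch $j$.

**Theorem 3.2 (Lower bound for any kernel).** *For each $\delta\in(0,1)$ there is $c_\delta>0$, depending only on $\delta$, with the following property. Suppose that $K\ge2$ and $R>0$ satisfy*
$$1+\mathcal N(1/R)\le \frac{c_\delta\, m}{K\log K}.$$
*Then, with probability at least $1-\delta$, every $f\in\mathcal H^K$ with $\|f\|_{\mathcal H}^2\le R$ that maps all originals to unit vectors satisfies*
$$\frac1m\sum_{j=1}^m k_f(x_j,x_j')^2\ge\frac{c_\delta}K.$$
*In particular, $R_K\ge R$ on this event.*

The proof is in Appendix A.2. The statement also shows that the cost is not an artifact of exact fitting. For normalized embeddings, it is incurred as soon as the mean squared similarity of these negative pairs falls below $c_\delta/K$.

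### 3.2 Interpreting the optimal norm

The following picture gives intuition for Theorem 3.1. Divide the manifold into $D$ cells of equal size. A unit vector field that changes once per cell has squared norm of order $D^\theta$. Join two cells when they contain the two points of a negative pair. A proper coloring of this graph, with one coordinate per color, makes those pairs orthogonal. The graph has average degree of order $m/D$, so $K$ colors suffice once $D$ has order $m/(K\log K)$.

Coloring cannot separate a negative pair that lies within one cell. There are about $m/D$ such pairs, and a typical one costs $D^{\theta-1}$ to repair. Balancing $D^\theta$ against $mD^{\theta-2}$ gives $D=\sqrt m$. For $\theta<2$, this scale determines the SDP value. For $\theta>2$, the few closest negative pairs dominate. For $\theta=2$, all intermediate dyadic scales contribute equally.

### 3.3 Accuracy of the relaxation

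Equating the two terms of Theorem 3.1 gives the critical dimension
$$
K_*=\frac{m}{a_m^{1/\theta}\log m}=\begin{cases}\sqrt m/\log m,&1<\theta<2,\\ \sqrt m/(\log m)^{3/2},&\theta=2,\\ m^{1/\theta}/\log m,&\theta>2.\end{cases}
$$

**Corollary 3.3 (Critical dimension).** *In the Sobolev setting, let $K=K(m)\ge K_0$. As $m\to\infty$, the ratio $R_K/R_\infty$ is bounded in probability if and only if $\liminf K/K_*>0$. Moreover, for $m\ge C_\delta$, with probability at least $1-\delta$, every optimal solution of the SDP has rank at least $c_\delta K_*$.*

For $\theta<2$, the Barvinok–Pataki bound is therefore tight on these random instances up to one logarithm.

## 4 Examples

### 4.1 Laplace, neural tangent and Matérn kernels

The Matérn kernel with parameter $\nu$, restricted to $\mathcal X$, has RKHS $H^{\nu+d/2}(\mathcal X)$ (Fuselier and Wright, 2012). The Laplace kernel is the case $\nu=1/2$. On the sphere, the neural tangent kernel of a fully connected ReLU network with biases has the same RKHS as the Laplace kernel (Chen and Xu, 2021).

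For these last two kernels, $\theta=1+1/d$. If $d\ge2$ and $K\ge b$ is fixed, the orders in probability are
$$R_\infty\asymp m^{(d+1)/(2d)},\qquad R_K\asymp m^{(d+1)/d}.$$
For Matérn kernels with $\nu>d/2$ and fixed $K\ge K_0$, the ratio $R_K/R_\infty$ has order $m$.

### 4.2 RBF kernels and finite feature spaces

For the RBF kernel on a bounded subset of $\mathbb R^{\bar d}$, the $i$-th eigenvalue of $\Sigma$ is at most $C\exp(-ci^{1/\bar d})$ (Belkin, 2018). Thus $\mathcal N(1/R)\le C\log^{\bar d}(eR)$ for $R\ge1$. Once $m/(K\log K)$ is large, Theorem 3.2 gives
$$R_K\ge\exp\Big(c_\delta\big(m/(K\log K)\big)^{1/\bar d}\Big)$$
with probability at least $1-\delta$. Here the constants also depend on the kernel and the domain.

If $\mathcal H$ is finite dimensional, then $\mathcal N\le\dim\mathcal H$. Letting $R\to\infty$ shows that (1) is infeasible with probability at least $1-\delta$ whenever $m\ge C_\delta(1+\dim\mathcal H)K\log K$, for every data distribution.

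## 5 Discussion

The SDP for batched contrastive learning describes a very wide encoder. In the Sobolev setting, an encoder can match its value only if the output dimension grows polynomially with the dataset, even though every batch has a target of constant rank. Below the critical dimension, the optimal squared norm decreases as $(K\log K)^{-2s/d}$.

Our matching bounds treat the batch size as fixed, and we have not determined the sharp dependence on a growing $b$. The upper bound requires augmentations from a finite symmetry group. For augmentations such as additive noise, and for the RBF kernel, we prove only lower bounds. Finally, the results concern the optimization problem (1). Which feasible representation gradient descent selects is a separate question.

## A Deferred proofs

### A.1 A uniform bound for mixtures

We first prove the helper lemma behind Theorem 3.2, following the descent argument of Burstein, Iosevich and Krause (2026a,b).

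**Lemma A.1.** *Let $P$ be a probability measure on $\Omega$, let $\phi:\Omega\times\mathcal Z\to[-1,1]$ be measurable, and put $h_Q(z)=\int\phi(\omega,z)\,dQ(\omega)$. Let $z,z_1,\dots,z_n$ be i.i.d., let $1\le H\le n/4$, and put $\Lambda=\log(en/H)$. Fix a countable family of probability measures $Q$ with $\mathrm{KL}(Q\|P)\le H$. With probability at least $1-e^{-H}$, every $Q$ in the family satisfies*
$$n\,\mathbb E\,h_Q(z)^2\le192\sum_{j=1}^nh_Q(z_j)^2+1152\,H\Lambda .$$

*Proof.* Draw $n$ pairs of independent points. In each pair, let a fair coin select the sample point $z_j$, and call the other one the ghost point $z_j'$. Condition on the $2n$ points, leaving the coins random. Set $t_l=2^{-l}$, and let $L\ge1$ be the largest integer with $t_L^2\ge H/n$.

**Descent.** Fix $Q$ and start from $P'=P$. In round $l=1,\dots,L$, as long as one of the $2n$ points $y$ has $|h_Q(y)-h_{P'}(y)|>t_l$, make the update
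$$dP'\leftarrow Z^{-1}e^{\epsilon t_l\phi(\cdot,y)}\,dP',\qquad \epsilon=\operatorname{sign}\big(h_Q(y)-h_{P'}(y)\big),$$
where $Z$ normalizes the measure. Hoeffding's lemma gives $\log Z\le\epsilon t_lh_{P'}(y)+t_l^2/2$. The update therefore changes $\mathrm{KL}(Q\|P')$ by
$$-\epsilon t_lh_Q(y)+\log Z\le-t_l^2/2.$$
Hence every round terminates, and the numbers $n_l$ of updates satisfy
$$\sum_ln_lt_l^2\le2H.\tag{2}$$
At the end of round $l$, let $E_l$ be the set of indices at which $|h_{P'}|>2t_l$. On the $2n$ points,
$$\{|h_Q|>3t_l\}\subseteq E_l\subseteq\{|h_Q|>t_l\}.\tag{3}$$

**Counting.** A *record* of length $l$ is a list of $l$ multisets of signed indices, specifying the updates in rounds $1,\dots,l$. Updates commute, so a record determines $P'$ and $E_l$ without reference to $Q$ or the coins. If the multisets have sizes $n_1,\dots,n_l$, give the record the cost
$$\kappa_l=\sum_{i\le l}(n_i\Lambda+5H).$$
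There are $4n$ signed indices. The sum of $e^{-\Lambda|S|}$ over all multisets $S$ is thus $(1-H/(en))^{-4n}\le e^{3H}$. Consequently, the sum of $e^{-\text{cost}}$ over all records is at most $\sum_{l\ge1}e^{-2Hl}\le e^{-H}/2$.

For a fixed set of indices, let $a$ and $a'$ count its sample and ghost members. Then $\mathbb E\,e^{(a'-2a)/3}\le1$, since each pair contributes a factor $1$, $e^{-1/3}$, or $(e^{1/3}+e^{-2/3})/2<1$. By Markov's inequality and a union bound, with probability at least $1-e^{-H}/2$, the set determined by every record satisfies
$$a'\le2a+3\cdot\text{cost}.\tag{4}$$

**Summing over levels.** For the records generated by $Q$, inequality (2) gives
$$\sum_lt_l^2\kappa_l\le\tfrac43\sum_it_i^2(n_i\Lambda+5H)\le5H\Lambda .$$
Every $h\in[-1,1]$ satisfies
$$h^2\le36\sum_{l\le L}t_l^2\,\mathbf 1\{|h|>3t_l\}+9t_L^2,\qquad \sum_{l\le L}t_l^2\,\mathbf 1\{|h|>t_l\}\le\tfrac43h^2.$$
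Combining these bounds with (3), (4) and $t_L^2<4H/n$, we obtain, simultaneously for all $Q$,
$$\sum_jh_Q(z_j')^2\le96\sum_jh_Q(z_j)^2+576H\Lambda.\tag{5}$$

Finally, condition instead on a sample for which the lemma's conclusion fails, and choose the first violating $Q$. The left side of (5) has mean $n\mathbb Eh_Q^2>8$ and variance at most its mean. By Chebyshev's inequality, it is at least half its mean with probability at least $1/2$, and then (5) fails. Such samples therefore have probability at most $e^{-H}$. ∎

### A.2 Lower bound for general kernels

We prove Theorem 3.2. The constants $C$ in this subsection are absolute. Put
$$u=\lceil8(1+\mathcal N(1/R))/\delta\rceil,\qquad \varepsilon=\frac um\log\frac{em}u.$$
The hypothesis gives $u/m\le c'/(K\log K)$, where $c'=9c_\delta/\delta$. By taking $c_\delta$ small, we may assume $u\le m/24$. Since $t\log(e/t)$ increases on $(0,1]$, we also have
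$$K\varepsilon\le Cc'\log(e/c').\tag{6}$$
The right side tends to zero with $c_\delta$.

**Whitening the features.** Use the first $u$ batches to define
$$T=\sum_{i=1}^u\Phi(x_i)\otimes\Phi(x_i)+\lambda I,\qquad\lambda=\frac{u+1}R.$$
Set $\Psi(x)=T^{-1/2}\Phi(x)$ and $v(x)=\|\Psi(x)\|^2$. Every $f$ in the theorem has the form $f(x)=V\Psi(x)$, where $V$ has rows $T^{1/2}f_i$. Its Hilbert–Schmidt norm satisfies
$$\|V\|_{\mathrm{HS}}^2=\sum_{i=1}^u\|f(x_i)\|^2+\lambda\|f\|_{\mathcal H}^2\le3u.\tag{7}$$

We bound $v$ by a standard leave-one-out calculation (see Mourtada and Rosasco, 2022). Let $x_0\sim\mu$ be independent, and put $S=\sum_{i=0}^u\Phi(x_i)\otimes\Phi(x_i)$. The Sherman–Morrison formula, exchangeability, and concavity of $S\mapsto\operatorname{Tr}[S(S+\lambda)^{-1}]$ give
$$\mathbb E\frac{v(x_0)}{1+v(x_0)}=\frac{\mathbb E\operatorname{Tr}[S(S+\lambda)^{-1}]}{u+1}\le\frac{\mathcal N(1/R)}{u+1}\le\frac\delta8.$$
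Thus $\mathbb E\,\mu\{v>1\}\le\delta/4$. With probability at least $1-\delta/2$, we have $\mu\{v>1\}\le1/2$, and hence
$$\mathbb E_{x\sim\mu}\frac1{2+v(x)}\ge\frac16.\tag{8}$$
Condition on the first $u$ batches and assume (8).

**Writing the induced kernel as a mixture.** We shift a Gaussian prior, as in PAC-Bayesian margin bounds (Langford and Shawe-Taylor, 2002). Fix an orthonormal basis of $\mathcal H$. Let $P$ be the law of $\omega=(\xi,\xi',\zeta,\zeta')$, where $\xi,\xi'$ are coordinate sequences, $\zeta,\zeta'$ are scalars, and all entries are independent standard Gaussians. Define
$$\phi(\omega,(x,x'))=\operatorname{sign}\big(\langle\xi,\Psi(x)\rangle+\zeta\big)\,\operatorname{sign}\big(\langle\xi',\Psi(x')\rangle+\zeta'\big).$$
The inner products are almost surely convergent series, and we set them to zero where they diverge.

Let $Q_V$ be the law of $(\xi+V^\top g,\ \xi'+V^\top g,\ \zeta,\ \zeta')$, where $g\sim N(0,I_K)$ is independent. Convexity of relative entropy and the Gaussian shift formula give
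$$\mathrm{KL}(Q_V\|P)\le\mathbb E\|V^\top g\|^2=\|V\|^2_{\mathrm{HS}}\le3u.$$
This bound does not depend on $K$.

For centered jointly Gaussian variables with correlation $t$, the product of their signs has mean $\frac2\pi\arcsin t$. Therefore
$$h_{Q_V}(x,x')=\frac2\pi\arcsin\langle\tilde f(x),\tilde f(x')\rangle,\qquad \tilde f(x)=\frac{f(x)}{\sqrt{\|f(x)\|^2+1+v(x)}}.$$
The formula also holds when $x=x'$.

**Passing to the population.** Apply Lemma A.1 twice to the remaining $n=m-u$ batches, with $H=3u$. The first application uses $\phi$ and the pairs $(x_j,x_j')$. The second uses the points $x_j$ and the function
$$\frac12\Big(\phi(\omega,(x,x))-\frac2\pi\arcsin\frac1{2+v(x)}\Big),$$
whose $Q_V$-mean vanishes whenever $\|f(x)\|=1$. In both cases, apply the lemma to a countable dense subset of the ball (7), and extend the conclusion to the whole ball by dominated convergence. The total failure probability is at most $2e^{-3u}\le\delta/2$.

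The function $\frac2\pi\arcsin t$ has absolute value at most $|t|$ and derivative at least $2/\pi$. Also $|\langle\tilde f(x),\tilde f(x')\rangle|\le|k_f(x,x')|$. For independent $x,x'\sim\mu$, we obtain
$$\mathbb E\langle\tilde f(x),\tilde f(x')\rangle^2\le C\Big(\frac1m\sum_jk_f(x_j,x_j')^2+\varepsilon\Big),\tag{9}$$
$$\mathbb E\Big(\|\tilde f(x)\|^2-\frac1{2+v(x)}\Big)^2\le C\varepsilon.\tag{10}$$
For small $c_\delta$, inequalities (6), (8) and (10) show that the $K\times K$ matrix $M=\mathbb E[\tilde f(x)\tilde f(x)^\top]$ has trace at least $1/12$. The left side of (9) is therefore
$$\|M\|_F^2\ge\frac{(\operatorname{Tr}M)^2}K\ge\frac1{144K}.$$
By (6), we can make the term $C\varepsilon$ in (9) at most $1/(288K)$. Decreasing $c_\delta$ once more if necessary proves the theorem. ∎

### A.3 Lower bound for the SDP

**Proposition A.2.** *In the Sobolev setting, with arbitrary augmentations and $m\ge C_\delta$, we have $R_\infty\ge c_\delta a_m$ with probability at least $1-\delta$.*

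*Proof.* Work in a chart that identifies a closed piece of $\mathcal X$ with $[0,1]^d$. For a cube $U$, let $|f|_U$ be the top-order Sobolev seminorm, taken in the Slobodeckij sense when $s$ is not an integer. For disjoint cubes, $\sum_U|f|_U^2\le C\|f\|_{\mathcal H}^2$.

We use two standard facts on a cube of side $\ell$. The Bramble–Hilbert lemma (Dupont and Scott, 1980) and Sobolev embedding provide a polynomial map $p$ of degree less than $s$ with
$$\sup_U\|f-p\|\le C\ell^{s-d/2}|f|_U.\tag{11}$$
Equivalence of norms on polynomials gives $\operatorname{Lip}(p)\le M\ell^{-1}\sup_U\|p\|$ on $U$, for some $M\ge1$. Neither constant depends on the output dimension. For the first fact, sum squares over coordinates. For the second, take inner products with unit vectors.

**Cost of one cube.** Put $\eta=1/(5M)$. Call $U$ *covered* if each of its points is within $\eta\ell$ of an original lying in $U$. Call it *active* if it is covered and contains two originals from one batch at distance at most $\eta\ell$.

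Let $f$ be feasible and let $U$ be active. Suppose that $\sup_U\|f-p\|\le1/4$. Since $f$ has unit norm at the originals,
$$\sup_U\|p\|\le\tfrac54+\tfrac15\sup_U\|p\|,$$
so $\sup_U\|p\|\le2$. The close pair $x,x'$ then gives the contradiction
$$\sqrt2=\|f(x)-f(x')\|\le\tfrac12+\tfrac25.$$
By (11), every active cube of volume $v$ therefore has $|f|_U^2\ge cv^{1-\theta}$.

**Combining scales.** Consider dyadic cubes with volume in $[C_1/m,\,m^{-1/2}]$, where $C_1$ will depend on $\delta$. Let $A_v$ count the active cubes of volume $v$. The minimal active cubes in this range are disjoint, and every active cube contains one. A cube of volume $v$ and its ancestors have total weight at most $Cv^{1-\theta}$, when each is weighted by its volume to the power $1-\theta$. Thus
$$\|f\|^2_{\mathcal H}\ge c\sum_vA_vv^{1-\theta}.\tag{12}$$

**Counting active cubes.** Fix $v$. A cube splits into a bounded number of equal subcubes of diameter at most $\eta\ell$. The first $\lfloor m/2\rfloor$ batches therefore fail to cover it with probability at most $Ce^{-cmv}$. By Markov's inequality, they cover at least half of the $1/v$ cubes, except with probability $Ce^{-cmv}$. Condition on these batches and on this event.

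Say that a remaining batch *hits* $U$ if its first two originals lie in $U$ at distance at most $\eta\ell$. This has probability at least $cv^2$. Since $mv^2\le1$, the expected number of covered cubes that are hit is at least $cmv$.

A batch hits at most one cube of this volume. The inequality $1-\alpha-\beta\le(1-\alpha)(1-\beta)$ then shows that the events that two different cubes are hit are negatively correlated. The variance of the count is at most its mean, and Chebyshev's inequality gives $A_v\ge cmv$ except with probability $C/(mv)$.

The failure probabilities sum to at most $C/C_1$ over all dyadic volumes. Choose $C_1$ so that this is at most $\delta$. Then (12) yields
$$R_\infty\ge c\sum_vmv^{2-\theta}\ge c_\delta a_m.\qquad∎$$

### A.4 Construction of a representation

We need two standard helper lemmas. Fix an integer $q>s$. A smooth map from $\mathcal X$ into a Euclidean space *varies at scale* $t\le1$ if its derivatives of order $i$ have norm at most $Ct^{-i}$ for $0\le i\le q$. This property passes to smaller scales. It is also preserved by differences and by tensor products of a bounded number of maps.

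**Lemma A.3.** *Let $h\le1$ and $t_l=2^{-l}h$. For finitely many $l\ge0$, suppose that $G_l$ varies at scale $t_l$ and has support of measure at most $v_l$. Then, with $C$ independent of the output dimension,*
$$\Big\|\sum_lG_l\Big\|_{\mathcal H}^2\le C\sum_lv_lt_l^{-2s}.$$

*Proof.* Write $\|G\|_\sigma=\|(1+\mathcal L)^{\sigma/2}G\|_{L^2}$, where $\mathcal L\succeq0$ is the Laplace–Beltrami operator. The bound $\|G_l\|_\sigma\le C\sqrt{v_l}\,t_l^{-\sigma}$ holds for $\sigma=0$ and $\sigma=q$. By Hölder's inequality in the eigenbasis, it holds between them.

Put $\epsilon=\min(s,q-s)$ and $\alpha_l=\sqrt{v_l}\,t_l^{-s}$. For $l\le l'$,
$$|\langle G_l,G_{l'}\rangle_s|\le\|G_l\|_{s+\epsilon}\|G_{l'}\|_{s-\epsilon}\le C2^{-\epsilon(l'-l)}\alpha_l\alpha_{l'}.$$
Sum this inequality using $2\alpha_l\alpha_{l'}\le\alpha_l^2+\alpha_{l'}^2$. ∎

The next lemma is the classical greedy coloring bound (Grimmett and McDiarmid, 1975; Shamir and Upfal, 1984). We include a proof because we need it in expectation.

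**Lemma A.4.** *If $0<p\le1/2$ and $\Delta\ge\max(wp,2)$, the random graph $G(w,p)$ has expected chromatic number at most $C\Delta/\log\Delta$.*

*Proof.* Use $n=\lceil8\Delta/\log\Delta\rceil$ colors and process the vertices in order. Reveal only the edges from the current vertex to previously colored vertices. Give it an available color if there is one, and otherwise put it in a set $W$.

At each step, at least $n/2$ color classes have size at most $2w/n$. These colors are independently available, each with probability at least $(1-p)^{2w/n}\ge\Delta^{-1/2}$. A vertex thus enters $W$ with probability at most $\exp(-4\sqrt\Delta/\log\Delta)\le C/\Delta$. Hence $p\,\mathbb E|W|\le C$.

No edge within $W$ has been revealed. Split $W$ into at most $1+4p|W|$ pieces of size at most $1/(2p)$. Each piece has at most $\sum_{i\ge3}2^{-i}<1$ cycles in expectation. Give one vertex of each cycle its own color and use two colors on the remaining forest. This takes at most three new colors per piece in expectation. ∎

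We can now build the representation.

**Proposition A.5.** *In the Sobolev setting, there is $c_0\in(0,1]$ with the following property. For $1\le r\le c_0\sqrt m$ and $m\ge C_\delta$, with probability at least $1-\delta$, there is a feasible $f$ of dimension at most $C_\delta r/\log(er)$ with*
$$\|f\|_{\mathcal H}^2\le C_\delta\big((m/r)^\theta+a_m\big).$$
*When $r=1$, the dimension can be taken to be $K_0$.*

*Proof.* Put $D=m/r$ and $h=D^{-1/d}$, and note that $r/D\le c_0^2$. Distances and open balls $B(y,t)\subseteq\mathcal X$ refer to the pseudometric
$$\varrho(x,y)=\min_{\gamma\in\Gamma}\|x-\gamma y\|.$$
We have $\mu(B(y,t))\le Ct^d$ for all $t$, and $\mu(B(y,t))\ge ct^d$ for $t\le1$.

Fix a smooth radial function $\beta:\mathbb R^{\bar d}\to[0,1]$ that equals one on the unit ball and is supported in the open ball of radius two. Define
$$\psi_{y,t}(x)=1-\prod_{\gamma\in\Gamma}\Big(1-\beta\big((x-\gamma y)/t\big)\Big).$$
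This function is $\Gamma$-invariant, equals one on $B(y,t)$, is supported in $B(y,2t)$, and varies at scale $t$.

**Step 1: cells and marked batches.** Fix a maximal $h$-separated set $\mathcal Y$, independently of the data. Call $B(y,2h)$, for $y\in\mathcal Y$, a *cell*. By the volume bounds, there are at most $CD$ cells and each meets at most $C$ others.

Partition the cells into a bounded number of collections of disjoint cells. Cut these collections into *families* of at most $w=\lceil D/\sqrt r\rceil$ cells. We obtain at most $C\sqrt r$ families, each covering measure at most $C/\sqrt r$.

*Mark* a batch if two of its originals are within distance $4h$, or if one family covers three of its originals. Conditional on any one of its originals,
$$\Pr(\text{the batch is marked})\le C\big(D^{-1}+r^{-1}+\sqrt r\cdot r^{-3/2}\big)\le C/r.\tag{13}$$
The three terms account for close pairs, triples containing the given original, and the remaining triples. The second term uses that each point lies in at most $C$ cells.

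**Step 2: fitting the unmarked batches.** Within each family, join two cells if some unmarked batch has an original in each. A batch contributes at most one edge to this graph, and it contributes any specified edge with probability at most $C/D^2$.

To bound the expected chromatic number, temporarily use a Poisson$(2m)$ number of batches. This number is at least $m$ with probability at least $1/2$, so the original expectation is at most twice the new one. By Poisson thinning, the edges are now independent. Each has probability at most $p=Cr/D$, and $p\le1/2$ for small $c_0$. Since $wp\le C\sqrt r$, Lemma A.4 bounds the expected chromatic number by $C\sqrt r/\log(er)$.

Color the graphs properly, using disjoint palettes for different families. The expected total number of colors is at most $Cr/\log(er)$. With $e_1,e_2,\dots$ denoting standard basis vectors, set
$$g_0(x)=\frac{\sum_{y\in\mathcal Y}\psi_{y,h}(x)\,e_{\operatorname{color}(y)}}{\big(\sum_{y\in\mathcal Y}\psi_{y,h}(x)^2\big)^{1/2}}.$$
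The denominator is at least one and the cells have bounded overlap, so $g_0$ varies at scale $h$. Cells containing a common point have different colors, so $\|g_0\|\equiv1$.

Two originals of an unmarked batch cannot lie in one cell. They also cannot lie in distinct cells of the same color, since those cells would be joined. Their images under $g_0$ are therefore orthogonal.

When $r=1$, replace Steps 1 and 2 by marking every batch and taking $g_0\equiv1\in\mathbb R$. The final bound in (13) still holds.

**Step 3: fitting the marked batches.** Let $J=\lfloor\theta\rfloor$. Define the distance between two batches as the least distance between their originals. Let $\tau_j$ be the least distance between two originals of batch $j$. Let $\sigma_j$ be the distance from batch $j$ to the $J$-th nearest other marked batch, or $\infty$ if there is none. Both are positive almost surely.

Join each marked batch to its $J-1$ nearest marked batches, or to all others if there are fewer. Every subgraph has average degree at most $2(J-1)$. The marked batches therefore split into $2J-1$ classes with no edges inside a class. Batches $i,j$ in one class are at distance at least $\max(\sigma_i,\sigma_j)$.

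For a marked batch $j$, let $\ell_j$ be the largest number $2^{-l}h$, with $l\ge1$, such that $4\ell_j\le\min(\tau_j,\sigma_j)$. Then $\ell_j\ge\min(h,\tau_j,\sigma_j)/8$. Within each class, all the balls $B(x_a^{(j)},2\ell_j)$ are disjoint.

For class $i$, define $g_i:\mathcal X\to\mathbb R^b$ as follows. On the ball about $x_a^{(j)}$, where $j$ is in the class and $a\ge2$, set
$$g_i=\cos(\pi\psi/2)\,e_1+\sin(\pi\psi/2)\,e_a,\qquad\psi=\psi_{x_a^{(j)},\ell_j}.$$
Elsewhere set $g_i=e_1$. This map is smooth, has unit norm, and sends $x_a^{(j)}$ to $e_a$ for every $a$ and every batch in the class. Now put
$$f=g_0\otimes g_1\otimes\dots\otimes g_{2J-1}.$$
The map $f$ is $\Gamma$-invariant and has unit norm. Any two originals from one batch are orthogonal in at least one factor, so $f$ is feasible. Its dimension is $K_0$ times that of $g_0$. Markov's inequality gives the claimed dimension bound, except with probability $\delta/4$.

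**Step 4: bounding the norm.** Let $F_l$ be the same tensor product with only the bumps satisfying $\ell_j\ge2^{-l}h$ inserted in $g_1,\dots,g_{2J-1}$. It varies at scale $2^{-l}h$. The difference $F_l-F_{l-1}$ is supported on the balls with $\ell_j=2^{-l}h$. Applying Lemma A.3 to $F_0$ and these differences gives
$$\|f\|^2_{\mathcal H}\le CD^\theta+C\sum_{j\text{ marked}}\min(h,\sigma_j)^{d-2s}+C\sum_{j:\ \tau_j\le h}\tau_j^{d-2s}.\tag{14}$$

Condition on batch $j$. By (13), each other batch is marked and within distance $v^{1/d}$ of it with probability at most $Cv/r$. These events are independent, so
$$\Pr(\sigma_j^d\le v\mid\text{batch }j)\le(CDv)^J.$$
Since $J>\theta-1$, summing over $v=2^{-l}/D$ gives
$$\mathbb E\big[\min(h,\sigma_j)^{d-2s}\mid\text{batch }j\big]\le CD^{\theta-1}\sum_{l\ge0}2^{l(\theta-1-J)}\le CD^{\theta-1}.$$
Whether batch $j$ is marked depends only on that batch, and the expected number of marked batches is at most $CD$. The first sum in (14) thus has expectation at most $CD^\theta$. It is at most $C_\delta D^\theta$, except with probability $\delta/4$.

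For the second sum, use $\Pr(\tau_j^d\le v)\le Cv$ and $h^d\le m^{-1/2}$. Except with probability $\delta/4$, no batch has $\tau_j^d<c\delta/m$. The terms with $\tau_j^d\ge c\delta/m$ have total expectation at most
$$C\sum_{\substack{v\text{ dyadic}\\ c\delta/m\le v\le2m^{-1/2}}}mv^{2-\theta}\le C_\delta a_m.$$
One more application of Markov's inequality, with failure probability $\delta/4$, finishes the proof. ∎

### A.5 Optimal norm and critical dimension

*Proof of Theorem 3.1.* We apply the preceding results with failure probability $\delta/3$ each.

For the lower bound, Proposition A.2 gives $R_K\ge R_\infty\ge c_\delta a_m$. This suffices when $m/(K\log K)\le C_\delta$.

Otherwise we use Theorem 3.2. By Weyl's law, equivalence of norms and boundedness of the density, the $i$-th eigenvalue of $\Sigma$ is at most $Ci^{-\theta}$. Hence
$$\mathcal N(1/R)\le\sum_{i\ge1}\min(1,CRi^{-\theta})\le CR^{1/\theta}.$$
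Theorem 3.2 therefore applies with $R=c_\delta(m/(K\log K))^\theta$, for a sufficiently small constant. Averaging the two lower bounds gives the one claimed.

For the upper bound, let $C_2$ be the constant in the dimension bound of Proposition A.5. Choose
$$r=\min\Big\{\frac{K\log K}{2C_2},\ c_0\sqrt m\Big\}.$$
For $K$ at least a constant $K_1$, the first entry is at least $\sqrt K$. Since $r/\log(er)$ increases on $[1,\infty)$, it follows that $C_2r/\log(er)\le K$. Proposition A.5 gives
$$R_K\le C_\delta\Big[\Big(\frac m{K\log K}\Big)^\theta+m^{\theta/2}+a_m\Big],$$
and $m^{\theta/2}\le a_m$ for $m\ge3$. This argument includes $K=\infty$. For $K_0\le K<K_1$, use the case $r=1$ of the proposition. ∎

*Proof of Corollary 3.3.* Put $L=m/a_m^{1/\theta}$. By Theorem 3.1, with probability at least $1-\delta$, the ratio $R_K/R_\infty$ lies between $c_\delta$ and $C_\delta$ times
$$1+\Big(\frac L{K\log K}\Big)^\theta.$$
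Since $\log L$ has order $\log m$, this expression is bounded exactly when $K$ is at least of order $L/\log m=K_*$.

For $K=\lfloor c_\delta K_*\rfloor$ with a sufficiently small constant, the lower bound on the ratio exceeds one. On that event, no optimal solution of the SDP has rank at most $K$. ∎
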